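\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Optimal Decentralized LQ Control Law for Leader-Follower Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Luo, Wang and Qi on decentralized linear quadratic (LQ) control of a leader-follower networked system. The leader observes its own state, the follower observes both states, and the initial states and centered noises are independent and square integrable. The proof rests on one identity: in the quadratic cost, the cross term between the proposed control and any admissible control is a constant. Firstly, in finite horizon, this identity gives optimality, uniqueness and the optimal cost at once, without taking any conditional expectation of the competing control. Secondly, under observability, the same identity solves the discounted infinite-horizon problem for every feedback stabilizable system. Finally, we prove that the conditions given by those authors for the optimal law to be stabilizing are sufficient, show by an example that one of them is not necessary, and replace it by an exact spectral condition.
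\end{abstract}

\section{Introduction}

In decentralized control, several agents minimize one cost while seeing different data. Even for linear systems with Gaussian noise the best strategy can be nonlinear \cite{w1968}, so the main task in proving a linear law optimal is to exclude nonlinear competitors. For Gaussian teams, this was done by Radner \cite{r1962} in the static case and by Ho and Chu \cite{hc1972} in the partially nested case.

This paper concerns the leader-follower networked system (LFNS), in which both influence and information pass only from the leader to the follower. Its optimal law is built from two Riccati equations. Swigart and Lall obtained it by dynamic programming \cite{sl2010} and by spectral factorization \cite{sl2014}, and Shah and Parrilo \cite{sp2013} treated linear controllers over general posets. Lamperski and Lessard \cite{ll2015} first reduce to linear strategies by \cite{hc1972}, then split each strategy according to the noises that drive it, and then apply dynamic programming. Recently, Luo, Wang and Qi \cite[Theorem 2]{lwq2025} derived the law, its costate and its cost from a maximum principle, a conditional independence lemma and a recursive estimator. They also studied the discounted infinite-horizon problem \cite[Theorem 3]{lwq2025}.

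The most elementary earlier method that we know is that of Afshari and Mahajan \cite{am2020,am2023}, which already covers nonlinear strategies and non-Gaussian noise. Their models are more general than the LFNS, and their argument shortens when it is specialized to it. Three steps remain. One takes the conditional means of an arbitrary strategy given the leader's information and finds how they evolve, one splits the cost along these means, and one completes squares in each part.

The proof given here does not decompose the competing strategy. Only the proposed optimum is split, into two explicit linear processes, and these are paired with the competitor as it stands. The resulting expression is linear in the competitor and telescopes to a constant. Thus no estimator for general strategies, completion of squares, dynamic program or linearity theorem is needed. We obtain all of \cite[Theorem 2]{lwq2025} in this way. We also obtain the assertions of \cite[Theorem 3]{lwq2025}, except for the necessity of its matrix inequalities, which is false.

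The control law and its validity for non-Gaussian noise are not new, and several ingredients are borrowed. The two linear processes are the controller states of \cite{ll2015}. Certifying a quadratic minimum by orthogonality is classical, and in team theory it goes back to \cite{r1962}. A product of state and costate is telescoped in \cite{lwq2025}, along the optimal trajectory, to evaluate the cost. Our observation is that such a product can be telescoped against an arbitrary admissible trajectory, and that this computation is then the entire optimality proof.

Section \ref{s2} states the problem. Section \ref{s3} constructs the proposed control and its estimator. Sections \ref{s4} and \ref{s5} treat the finite and infinite horizons. Section \ref{s6} gives the counterexample, and Section \ref{s7} concludes.

{\bf Notation}: $[a;b]$ stacks $a$ above $b$, and $M_{ij}$, $i,j=0,1$, are the blocks of a matrix $M$. For symmetric $M$, we write $M>0$ ($M\geq0$) if it is positive definite (semidefinite). The spectral radius is $\rho(\cdot)$. A random vector is centered if its mean is zero. Equalities between random vectors hold almost surely.

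\section{Problem Formulation and Preliminaries}\label{s2}

\subsection{Problem Formulation}

The leader has index $0$ and the follower has index $1$. Their states are $x_0(k),x_1(k)\in\mathbb{R}^n$, and their controls are $u_0(k)\in\mathbb{R}^{m_1}$ and $u_1(k)\in\mathbb{R}^{m_2}$. With $X=[x_0;x_1]$, $U=[u_0;u_1]$ and $W=[w_0;w_1]$, the LFNS is
\begin{equation}\label{sys}
X(k+1)=AX(k)+BU(k)+W(k),\qquad
A=\begin{bmatrix}A_{00}&0\\A_{10}&A_{11}\end{bmatrix},\quad
B=\begin{bmatrix}B_{00}&0\\B_{10}&B_{11}\end{bmatrix}.
\end{equation}
The vectors $x_i(0)$ and $w_i(k)$, $i=0,1$, $k\geq0$, are mutually independent and square integrable. The initial state $x_i(0)$ has mean $\bar x_i$ and covariance $\Sigma_{x_i}$. The noise $w_i(k)$ is centered with covariance $\Sigma_{w_i}(k)$. In \cite{lwq2025} these vectors are moreover Gaussian, with constant noise covariances.

The information of the two agents is
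\begin{align*}
\F_0(k)&=\sigma\big(x_0(0),\dots,x_0(k),u_0(0),\dots,u_0(k-1)\big),\\
\F_1(k)&=\sigma\big(X(0),\dots,X(k),U(0),\dots,U(k-1)\big).
\end{align*}
We write $\hat X(k|k)=\E[X(k)\mid\F_0(k)]=[x_0(k);\hat x_1(k|k)]$ and $\tilde x_1(k|k)=x_1(k)-\hat x_1(k|k)$. The cost is
\begin{equation}\label{cost}
J_N(U)=\E\bigg[\sum_{k=0}^{N}\big(X^\top(k)QX(k)+U^\top(k)RU(k)\big)+X^\top(N+1)P(N+1)X(N+1)\bigg].
\end{equation}

\begin{assumption}\label{a1}
Controls are admissible, that is, each $u_i(k)$ is square integrable and $\F_i(k)$-measurable.
\end{assumption}

\begin{assumption}\label{a2}
The weights satisfy $Q\geq0$, $R>0$ and $P(N+1)\geq0$.
\end{assumption}

\begin{problem}\label{p1}
Minimize \eqref{cost} over all admissible controls.
\end{problem}

\subsection{Preliminaries}

For every admissible control, induction on $k$ in \eqref{sys} gives
\begin{equation}\label{info}
\F_0(k)\subseteq\sigma\big(x_0(0),w_0(0),\dots,w_0(k-1)\big),\qquad
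\F_1(k)\subseteq\sigma\big(X(0),W(0),\dots,W(k-1)\big).
\end{equation}

Starting from $P(N+1)$ and $S(N+1)=P_{11}(N+1)$, define the usual Riccati recursions
\begin{equation}\label{ric}
\begin{aligned}
K(k)&=\big(R+B^\top P(k+1)B\big)^{-1}B^\top P(k+1)A,&
P(k)&=Q+A^\top P(k+1)A_K(k),\\
G(k)&=\big(R_{11}+B_{11}^\top S(k+1)B_{11}\big)^{-1}B_{11}^\top S(k+1)A_{11},&
S(k)&=Q_{11}+A_{11}^\top S(k+1)A_G(k),
\end{aligned}
\end{equation}
where $A_K(k)=A-BK(k)$ and $A_G(k)=A_{11}-B_{11}G(k)$. We often omit the argument $k$ and mark time $k+1$ by a subscript $+$. Then \eqref{ric} reads
\begin{equation}\label{id}
\begin{aligned}
A^\top P_+A_K&=P-Q,& B^\top P_+A_K&=RK,\\
A_{11}^\top S_+A_G&=S-Q_{11},& B_{11}^\top S_+A_G&=R_{11}G.
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{lyap}
P=Q+K^\top RK+A_K^\top P_+A_K,\qquad S=Q_{11}+G^\top R_{11}G+A_G^\top S_+A_G.
\end{equation}
Under Assumption \ref{a2}, backward induction therefore shows that $P(k),S(k)\geq0$ and that the inverses in \eqref{ric} exist.

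\section{Optimal Decentralized Estimation}\label{s3}

Define one process driven by the leader's noise and one driven by the follower's:
\begin{equation}\label{xieta}
\begin{aligned}
\xi_+&=A_K\xi+[w_0;0],& \xi(0)&=[x_0(0);\bar x_1],\\
\eta_+&=A_G\eta+w_1,& \eta(0)&=x_1(0)-\bar x_1.
\end{aligned}
\end{equation}
The proposed state and control are
\begin{equation}\label{star}
X^*=\xi+[0;\eta],\qquad U^*=-K\xi-[0;G\eta].
\end{equation}

\begin{theorem}\label{t1}
For any deterministic gains $K(k)$ and $G(k)$, the control $U^*$ is admissible and its state is $X^*$. Under this control, $\hat X(k|k)=\xi(k)$ and $\tilde x_1(k|k)=\eta(k)$. In particular,
\begin{equation}\label{est}
\hat x_1(k+1|k+1)=[\,0\ \ I_n\,]A_K(k)\hat X(k|k),\qquad \hat x_1(0|0)=\bar x_1.
\end{equation}
\end{theorem}

\begin{proof}
Since $A[0;\eta]-B[0;G\eta]=[0;A_G\eta]$, the pair $(X^*,U^*)$ satisfies \eqref{sys}. The upper block of $\xi(k)$ is $x_0^*(k)$. Its lower block is a linear function of $\xi(k-1)$, or a constant if $k=0$. Hence $\xi(k)$ is $\F_0(k)$-measurable and $[0;\eta(k)]=X^*(k)-\xi(k)$ is $\F_1(k)$-measurable, so $U^*$ is admissible. Finally, $\eta(k)$ is centered and is independent of $\F_0(k)$ by \eqref{info}. Thus $\E[X^*(k)\mid\F_0(k)]=\xi(k)$.
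\end{proof}

\section{Finite-Horizon Optimal Decentralized Control}\label{s4}

The following is \cite[Theorem 2]{lwq2025}, with uniqueness included and Gaussianity dropped.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, Problem \ref{p1} has the unique solution
\begin{equation}\label{law}
\begin{aligned}
u_0(k)&=-K_{00}(k)x_0(k)-K_{01}(k)\hat x_1(k|k),\\
u_1(k)&=-K_{10}(k)x_0(k)-K_{11}(k)\hat x_1(k|k)-G(k)\tilde x_1(k|k),
\end{aligned}
\end{equation}
with gains \eqref{ric} and estimator \eqref{est}. With $\tau(k)=\Tr\big(P_{00}(k+1)\Sigma_{w_0}(k)+S(k+1)\Sigma_{w_1}(k)\big)$, the minimal cost is
\begin{equation}\label{value}
J_N^*=\E\big[\hat X^\top(0|0)P(0)\hat X(0|0)\big]+\Tr\big(S(0)\Sigma_{x_1}\big)+\sum_{k=0}^N\tau(k).
\end{equation}
Along the optimal trajectory, define the costate $\Theta=[\Theta_0;\Theta_1]$ by
\[
\Theta(N)=P(N+1)X(N+1),\qquad \Theta(k-1)=A^\top\E[\Theta(k)\mid\F_1(k)]+QX(k).
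\]
Then, for $0\leq k\leq N+1$,
\begin{equation}\label{costate}
\begin{aligned}
\E[\Theta(k-1)\mid\F_0(k)]&=P(k)\hat X(k|k),\\
\Theta_1(k-1)&=P_{10}(k)x_0(k)+P_{11}(k)\hat x_1(k|k)+S(k)\tilde x_1(k|k).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{t1}, the control generated by \eqref{law} is $U^*$. Let $U$ be any admissible control, with state $X$. By \eqref{info} and \eqref{xieta}:
\begin{itemize}
\item[(i)] $W(k)$ is centered and independent of $X(k),U(k),\xi(k),\eta(k)$;
\item[(ii)] the process $\eta$ is centered and independent of the processes $x_0,u_0,\xi$.
\end{itemize}
Put
\[
V(k)=\E\big[X^\top P\xi+x_1^\top S\eta\big].
\]
Insert \eqref{sys} and \eqref{xieta} into $V(k+1)$. By (ii), the part $A_{10}x_0+B_{10}u_0$ of $x_1(k+1)$ contributes nothing. By (i) and the independence of $w_0$ and $w_1$, the terms containing noise contribute $\tau(k)$. Hence
\begin{align}
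V(k+1)-\tau(k)
&=\E\big[(AX+BU)^\top P_+A_K\xi+(A_{11}x_1+B_{11}u_1)^\top S_+A_G\eta\big]\notag\\
&=\E\big[X^\top(P-Q)\xi+U^\top RK\xi+x_1^\top(S-Q_{11})\eta+u_1^\top R_{11}G\eta\big]\notag\\
&=V(k)-\E\big[X^\top QX^*+U^\top RU^*\big].\label{key}
\end{align}
The second line is \eqref{id}. The third is \eqref{star}, because $x_0^\top Q_{01}\eta$ and $u_0^\top R_{01}G\eta$ have mean zero by (ii). At the two ends, (ii) gives
\[
V(N+1)=\E\big[X^\top(N+1)P(N+1)X^*(N+1)\big],\qquad
V(0)=\E\big[\xi^\top(0)P(0)\xi(0)\big]+\Tr\big(S(0)\Sigma_{x_1}\big).
\]

Write $Z=(X,U)$ and $Z^*=(X^*,U^*)$. Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form associated with \eqref{cost}, so that $J_N(U)=\langle Z,Z\rangle$, and let $J_N^*$ denote the right side of \eqref{value}. Summing \eqref{key} over $k$ yields
\begin{equation}\label{cross}
\langle Z,Z^*\rangle=J_N^*\qquad\text{for every admissible }U.
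\end{equation}
The choice $U=U^*$ gives $J_N(U^*)=J_N^*$. Consequently,
\begin{equation}\label{gap}
J_N(U)-J_N^*=\langle Z-Z^*,Z-Z^*\rangle\geq\sum_{k=0}^N\E\big[(U-U^*)^\top R(U-U^*)\big].
\end{equation}
As $R>0$, the control $U^*$ is the unique minimizer.

For the costate, note that $\E[\xi_+\mid\F_1(k)]=A_K\xi$ and $\E[\eta_+\mid\F_1(k)]=A_G\eta$ under $U^*$. Backward induction and \eqref{ric} give $\Theta(k-1)=P(k)\xi(k)+T(k)\eta(k)$, where
\[
T(N+1)=P(N+1)[0;I_n],\qquad T=Q[0;I_n]+A^\top T_+A_G.
\]
The lower block row of $A^\top$ is $[\,0\ \ A_{11}^\top\,]$. So the lower block of $T$ has the same recursion and terminal value as $S$, and equals $S$. Now \eqref{costate} follows from Theorem \ref{t1}.
\end{proof}

\begin{remark}
The processes $\xi$ and $\eta$ do not depend on the competitor $U$, and in general they are not its estimate and estimation error. This is why no filtering result about $U$ is required. Its information constraints enter only through (i) and (ii).
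\end{remark}

\section{Infinite-Horizon Optimal Decentralized Control and Stabilization}\label{s5}

\subsection{Problem Formulation}

Let the noise covariances $\Sigma_{w_i}$ be constant, fix $0<\gamma<1$, and set
\begin{equation}\label{dcost}
\mathcal J(U)=\sum_{k=0}^\infty\gamma^k\,\E\big[X^\top(k)QX(k)+U^\top(k)RU(k)\big].
\end{equation}

\begin{definition}\label{d1}
A strategy assigns an admissible control to each law of the initial states. It is stabilizing if $\E[x_i(k)]\to0$ and $\E\|x_i(k)\|^2\to c_i$, $i=0,1$, for every initial law, with finite constants $c_i$ that do not depend on that law. The LFNS is feedback stabilizable if such a strategy exists.
\end{definition}

The definition in \cite{lwq2025} also asks that $c_i>0$. This is automatic when both noises are nonzero, since $c_i\geq\Tr\Sigma_{w_i}$. The results below remain true if Definition \ref{d1} is restricted to Gaussian initial laws, because only these are used when stabilization is a hypothesis.

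\begin{assumption}\label{a3}
The weights satisfy $Q\geq0$ and $R>0$, and the pair $(A,Q^{1/2})$ is observable.
\end{assumption}

\begin{problem}
Minimize \eqref{dcost} over all admissible controls, and decide when the minimizer is stabilizing.
\end{problem}

\subsection{Main Results}

With $A_H=A-BH$ and $A_\Omega=A_{11}-B_{11}\Omega$, the discounted algebraic Riccati equations are
\begin{equation}\label{are}
\begin{aligned}
\mathcal P&=Q+\gamma A^\top\mathcal PA_H,&
H&=\gamma\big(R+\gamma B^\top\mathcal PB\big)^{-1}B^\top\mathcal PA,\\
\mathsf S&=Q_{11}+\gamma A_{11}^\top\mathsf SA_\Omega,&
\Omega&=\gamma\big(R_{11}+\gamma B_{11}^\top\mathsf SB_{11}\big)^{-1}B_{11}^\top\mathsf SA_{11}.
\end{aligned}
\end{equation}
The associated law is
\begin{equation}\label{dlaw}
U(k)=-H\hat X(k|k)-[0;\Omega\tilde x_1(k|k)].
\end{equation}
Consider the two conditions of \cite[Theorem 3]{lwq2025}:
\begin{itemize}
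\item[(C1)] The equations \eqref{are} have unique solutions $\mathcal P>0$ and $\mathsf S>0$.
\item[(C2)] $(1-\gamma)\mathcal P<Q+H^\top RH$ and $(1-\gamma)\mathsf S<Q_{11}+\Omega^\top R_{11}\Omega$.
\end{itemize}

\begin{theorem}\label{t3}
Under Assumptions \ref{a1} and \ref{a3}, the following hold.
\begin{itemize}
\item[(a)] If the LFNS is feedback stabilizable, then (C1) holds.
\item[(b)] Under (C1), the law \eqref{dlaw} is the unique minimizer of \eqref{dcost}, and the minimal cost is
\[
\mathcal J^*=\E\big[\hat X^\top(0|0)\mathcal P\hat X(0|0)\big]+\Tr(\mathsf S\Sigma_{x_1})+\frac{\gamma}{1-\gamma}\Tr\big(\mathcal P_{00}\Sigma_{w_0}+\mathsf S\Sigma_{w_1}\big).
\]
\item[(c)] Under (C1), the law \eqref{dlaw} is stabilizing if and only if $\rho(A_H)<1$ and $\rho(A_\Omega)<1$. These inequalities hold whenever (C2) holds.
\end{itemize}
\end{theorem}

\begin{proof}
Multiplying $X(k)$ and $U(k)$ by $\gamma^{k/2}$ removes the discount and preserves the information. The scaled system has matrices $\sqrt\gamma A$, $\sqrt\gamma B$ and noise covariances $\gamma^{k+1}\Sigma_{w_i}$. The equations \eqref{are} say that $\mathcal P,\mathsf S$ are fixed points of its recursions \eqref{ric}.

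\emph{Proof of (b).} We assume only that $\mathcal P,\mathsf S\geq0$ solve \eqref{are}. Define $\xi,\eta,X^*,U^*,V,\tau$ as before, with $\mathcal P,\mathsf S,H,\Omega$ in place of $P,S,K,G$. By Theorem \ref{t1}, $U^*$ is the control \eqref{dlaw}. The identity \eqref{key} did not use the terminal conditions, so it applies to the scaled system. For every admissible $U$ it gives
\begin{equation}\label{dkey}
\sum_{k=0}^N\gamma^k\,\E\big[X^\top QX^*+U^\top RU^*\big]
=V(0)+\sum_{k=0}^N\gamma^{k+1}\tau-\gamma^{N+1}V(N+1).
\end{equation}
For $U=U^*$ we have $V(k)=\E[\xi^\top\mathcal P\xi+\eta^\top\mathsf S\eta]\geq0$, and so $\mathcal J(U^*)<\infty$.

Now let $\mathcal J(U)<\infty$. By observability, $X(k)$ is a fixed linear function of $Q^{1/2}X(k+j)$, $U(k+j)$ and $W(k+j)$, $0\leq j<2n$. Each of these has second moment $o(\gamma^{-k})$, so $\gamma^k\E\|X(k)\|^2\to0$. The same holds for $X^*$, and $\E\|X^*\|^2=\E\|\xi\|^2+\E\|\eta\|^2$. By the Cauchy--Schwarz inequality, $\gamma^kV(k)\to0$, so the right side of \eqref{dkey} tends to $\mathcal J^*$. This is \eqref{cross} for the discounted bilinear form and all controls of finite cost. Part (b) follows as in \eqref{gap}.

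\emph{Proof of (a).} We use two noise-free test cases. In the first, $X(0)=v$ is deterministic. In the second, $x_0(0)=0$ and $x_1(0)\sim\mathcal N(0,yy^\top)$. If $\mathcal P,\mathsf S\geq0$ solve \eqref{are}, the argument above shows that the minimal costs are $v^\top\mathcal Pv$ and $y^\top\mathsf Sy$. Hence there is at most one such pair. Moreover, zero cost forces $U=0$ and $Q^{1/2}A^kX(0)=0$ for all $k$, and thus $X(0)=0$. So such a pair is positive definite, and only its existence remains to be shown.

Let $\mathcal P_N,\mathsf S_N$ be the matrices $P(0),S(0)$ of the scaled system with horizon $N$ and zero terminal weight. By Theorem \ref{t2}, $v^\top\mathcal P_Nv$ and $y^\top\mathsf S_Ny$ are the minimal costs of the test cases over that horizon, so they are nondecreasing in $N$. With the given noise and $X(0)\sim\mathcal N(v,I_{2n})$, formula \eqref{value} gives
\begin{equation}\label{bound}
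v^\top\mathcal P_Nv+\Tr\mathsf S_N\leq\mathcal J(U')\qquad\text{for every admissible }U'.
\end{equation}

To find $U'$ of finite cost, take the control $U$ of a stabilizing strategy. Then $X(k)$ is bounded in $L^2$, and so is $BU(k)$ by \eqref{sys}. Write $U(k)=\hat U(k)+[0;\tilde u_1(k)]$ with $\hat U(k)=\E[U(k)\mid\F_0(k)]$. Both $B\hat U$ and $B_{11}\tilde u_1$ are bounded in $L^2$. With $\dagger$ denoting the pseudoinverse, so is
\[
U'=B^\dagger B\hat U+[0;B_{11}^\dagger B_{11}\tilde u_1].
\]
Since $BU'=BU$, this control produces the same states. It is admissible because, by Assumption \ref{a1}, each $\F_i(k)$ is generated by the observed states alone. Thus $\mathcal J(U')<\infty$. As $v$ is arbitrary, \eqref{bound} shows that $\mathcal P_N$ and $\mathsf S_N$ are bounded, and so they converge. The passage from $N$ to $N+1$ is one Riccati step, which is continuous on positive semidefinite matrices. Hence the limits solve \eqref{are}.

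\emph{Proof of (c).} Under \eqref{dlaw},
\[
\E[X^*(k)]=A_H^k\,\E[X(0)],\qquad
\E[X^*X^{*\top}]=\E[\xi\xi^\top]+\operatorname{diag}\big(0,\E[\eta\eta^\top]\big).
\]
By \eqref{xieta},
\[
\E[\eta(k)\eta^\top(k)]=A_\Omega^k\Sigma_{x_1}(A_\Omega^k)^\top+\sum_{j=0}^{k-1}A_\Omega^j\Sigma_{w_1}(A_\Omega^j)^\top.
\]
The same formula holds for $\xi$, with $A_H$, $\E[\xi(0)\xi^\top(0)]$ and $\operatorname{diag}(\Sigma_{w_0},0)$ in place of $A_\Omega$, $\Sigma_{x_1}$ and $\Sigma_{w_1}$. If both spectral radii are less than $1$, the initial terms vanish in the limit and the series converge, so the law is stabilizing.

Conversely, let the law be stabilizing. Then $A_H^kv\to0$ for every initial mean $v$, so $\rho(A_H)<1$. Changing $\Sigma_{x_1}$ from $I_n$ to $2I_n$ increases $\E\|x_1^*(k)\|^2$ by $\Tr\big(A_\Omega^k(A_\Omega^k)^\top\big)$. This must tend to zero, so $\rho(A_\Omega)<1$.

Finally, \eqref{lyap} for the scaled system gives
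\begin{equation}\label{c2}
Q+H^\top RH-(1-\gamma)\mathcal P=\gamma\big(\mathcal P-A_H^\top\mathcal PA_H\big).
\end{equation}
If (C2) holds and $A_Hz=\lambda z$ for a complex vector $z\neq0$, then $(1-|\lambda|^2)\bar z^\top\mathcal Pz>0$, so $|\lambda|<1$. The same argument applies to $\mathsf S$ and $A_\Omega$.
\end{proof}

\begin{remark}
Theorem 3 of \cite{lwq2025} asserts that \eqref{dlaw} is stabilizing exactly when (C1) and (C2) hold, and that it is then optimal with cost $\mathcal J^*$. Theorem \ref{t3} contains the sufficiency, the optimality, the cost and the necessity of (C1). By \eqref{c2}, however, (C2) requires $A_H$ to contract one particular quadratic form, which a stable matrix need not do. For centralized discounted LQ control, the failure of necessity for this inequality was noted in \cite[Section IV]{db2025}.
\end{remark}

\section{Numerical Example}\label{s6}

The following LFNS satisfies all the assumptions of \cite{lwq2025} and shows that (C2) is not necessary. Take $n=m_1=m_2=1$, $w_i(k)\sim\mathcal N(0,1)$ and
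\[
\gamma=\tfrac12,\qquad A=\begin{bmatrix}0&0\\6&0\end{bmatrix},\qquad B=Q=R=I_2.
\]
Substitution shows that \eqref{are} is solved by
\[
\mathcal P=\begin{bmatrix}13&0\\0&1\end{bmatrix},\qquad
H=\begin{bmatrix}0&0\\2&0\end{bmatrix},\qquad \mathsf S=1,\qquad\Omega=0.
\]
The law \eqref{dlaw} is $u_0=0$, $u_1=-2x_0$. For every initial state and every $k\geq2$,
\[
x_0(k)=w_0(k-1),\qquad x_1(k)=4w_0(k-2)+w_1(k-1).
\]
Hence the law is stabilizing, with $c_0=1$ and $c_1=17$. By Theorem \ref{t3}(a), the displayed solutions are the only positive definite ones. Nevertheless,
\[
Q+H^\top RH-(1-\gamma)\mathcal P=\operatorname{diag}\big(-\tfrac32,\tfrac12\big),
\]
so (C2) fails.

\section{Conclusion}\label{s7}

For the LFNS with independent square-integrable initial states and noises, the optimality of the two-Riccati law follows from the single telescoping identity \eqref{key}. That identity also gives uniqueness and the optimal cost. Under observability and feedback stabilizability, it extends to the discounted infinite horizon. There the optimal law is stabilizing exactly when its two closed-loop matrices have spectral radius less than one, and the inequalities (C2) are sufficient but not necessary for this.

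\begin{thebibliography}{11}

\bibitem{w1968}
H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, no. 1, pp. 131--147, 1968.

\bibitem{r1962}
R. Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.}, vol. 33, no. 3, pp. 857--881, 1962.

\bibitem{hc1972}
Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems---Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 17, no. 1, pp. 15--22, 1972.

\bibitem{sl2010}
J. Swigart and S. Lall, ``An explicit dynamic programming solution for a decentralized two-player optimal linear-quadratic regulator,'' in \emph{Proc. Int. Symp. Math. Theory Netw. Syst.}, 2010.

\bibitem{sl2014}
J. Swigart and S. Lall, ``Optimal controller synthesis for decentralized systems over graphs via spectral factorization,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 9, pp. 2311--2323, 2014.

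\bibitem{sp2013}
P. Shah and P. A. Parrilo, ``$\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013. arXiv:1111.1498.

\bibitem{ll2015}
A. Lamperski and L. Lessard, ``Optimal decentralized state-feedback control with sparsity and delays,'' \emph{Automatica}, vol. 58, 2015. arXiv:1306.0036.

\bibitem{lwq2025}
Y. Luo, W. Wang, and Q. Qi, ``Decentralized estimation and control for leader-follower networked systems with asymmetric information structure,'' arXiv:2509.15467, 2025.

\bibitem{am2020}
M. Afshari and A. Mahajan, ``Optimal local and remote controllers with unreliable uplink channels: An elementary proof,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020. arXiv:1911.01473.

\bibitem{am2023}
M. Afshari and A. Mahajan, ``Decentralized linear quadratic systems with major and minor agents and non-Gaussian noise,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 4666--4681, 2023. arXiv:2004.11856.

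\bibitem{db2025}
J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan, and D. Ne\v{s}i\'c, ``Discounted LQR: stabilizing (near-)optimal state-feedback laws,'' arXiv:2508.19599, 2025.

\end{thebibliography}

\end{document}
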